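# Sharp Sim-to-real Transfer under Partial Observations via the Entropy of the Simulator Class

Claude

*Autonomous unpublished manuscript*

## Abstract

We study robust adversarial training when the simulators and the real world are linear quadratic Gaussian (LQG) systems. For open-loop stable systems, Hu, Zhong, Jin and Wang bounded its sim-to-real gap by $\tilde O(\sqrt{\delta_{\mathcal E}H})$. Here $H$ is the horizon, and $\delta_{\mathcal E}$ is the product of an eluder dimension, a log covering number and a squared range. We show that the leading term is $O(\sqrt{mH\log M})$, where $m$ is the number of inputs and $M$ is the size of the class or of a net of it. The constant is independent of all dimensions, and we prove a matching lower bound. Controllability and observability are not needed. Open-loop stability can also be dropped, at an additive cost subpolynomial in $M$, and this cost cannot be made polylogarithmic.

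## 1 Introduction

In sim-to-real transfer, a policy is trained on a class $\mathcal E$ of simulators and then run in a real environment, which is an unknown member of that class. Its excess cost there is the *sim-to-real gap*. Robust adversarial training (Pinto et al., 2017) addresses the uncertainty by training against the worst simulator.

Hu et al. (2022) analyzed this method for partially observed LQG systems with $n$ states, $m$ inputs and $p$ observations. Their main theorem bounds the gap by $\tilde O(\sqrt{\delta_{\mathcal E}H})$, where
$$\delta_{\mathcal E}=\dim_E(\mathcal F,1/H)\,\log\mathcal N(\mathcal F,1/H)\,\|\mathcal F\|_\infty^2$$
and $\mathcal F$ is a class of Bellman backups.

This result leaves two issues. First, $\|\mathcal F\|_\infty$ is at least of order $p$, and the eluder dimension is hard to control. For simulators with only $k$ physical parameters, their estimate is $\delta_{\mathcal E}=\tilde O(kp^2(m+p)^2(n+p)^2)$. Their lower bound concerns only the dependence on $H$. Second, the real system must be open-loop stable, controllable and observable. This leads to our question:

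> *Which features of a simulator class does the gap really depend on, and is stability needed?*

Our contributions are as follows.

- **An entropy bound.** We replace $\delta_{\mathcal E}$ by $m\log M$. The state dimension does not appear, and $p$ appears only through a logarithm in a lower-order term. For $k$ parameters, the leading term becomes $\tilde O(\sqrt{mkH})$.
- **A matching lower bound.** The rate $\sqrt{mH\log M}$ is optimal up to a constant, jointly in $m$, $M$ and $H$.
- **Unstable simulators.** The same leading term holds without open-loop stability or a common stabilizing controller. The additive cost is $m\exp(O(\sqrt{\log(MH(m+p))}))$. A cost of $\exp(\Omega((\log M)^{1/3}))$ is unavoidable.

The proof has two main ingredients. One is an exact identity showing that the optimal controller is a Lipschitz function of the one-step predictor, with a dimension-free constant. The other is a test that discards all destabilizing simulators at once, using about $\sqrt{\log M}$ random pulses of size $e^{O(\sqrt{\log M})}$.

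### 1.1 Related Work

**Sim-to-real Transfer.** The formulation comes from Chen et al. (2022) and Hu et al. (2022). Like them, we bound the gap of the trained policy by constructing one good adaptive policy.

**LQR and LQG.** Simchowitz and Foster (2020) found the rate $\sqrt{m^2nH}$ for observed states, and Perdomo et al. (2021) gave dimension-free bounds in that setting. Under partial observation, $\tilde O(\sqrt H)$ bounds with polynomial dimension factors are due to Simchowitz et al. (2020), Simchowitz (2020) and Lale et al. (2021). Ziemann and Sandberg (2022) proved $\Omega(\sqrt H)$ lower bounds. Tsiamis et al. (2022) list the correct notion of dimension as an open problem. We use explore-then-commit with quadratic sensitivity to model error, as in Mania et al. (2019) and Simchowitz et al. (2020).

**Control with Candidate Models.** Three lines of work are closest to ours.

Muehlebach et al. (2025) obtain bounds of the form "input dimension times entropy", including $\sqrt{mkH}$ up to a logarithm. They cover nonlinear dynamics, but they observe the state and assume persistence of excitation.

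Liu (2026) determines the growth rate in $H$ for each fixed affine family of partially observed systems, stable or not. The constants there may depend arbitrarily on the family, and this dependence is what we quantify. That paper also measures regret by control residuals, and it uses a pulse, monitor and restart supervisor, as we do. Its pulses test one input coordinate at a time over order $nm$ steps, with geometrically growing amplitudes, as in Chen and Hazan (2021).

Sun and Jadbabaie (2024) identify a stable system from a finite, well-separated set with dimension-free sample complexity. We borrow their idea of testing along directions indexed by pairs of models. Their later work (2026a, 2026b) bounds the time needed to find the matching controller. We bound the expected excess cost and assume no separation.

## 2 Preliminaries

### 2.1 Finite-horizon Linear Quadratic Gaussian

A system $\Theta=(A,B,C)$ evolves as
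$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+z_t,$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and $y_t\in\mathbb R^p$. The vectors $x_0,w_t,z_t$ are independent standard Gaussians. A policy $\pi$ chooses $u_t$ from $y_0,u_0,\dots,y_t$ and private randomness. For $H\ge1$, its cost is
$$V^\pi(\Theta)=\mathbb E\sum_{t=0}^H\big(y_t^\top Qy_t+u_t^\top Ru_t\big).$$
We write $V^\star(\Theta)=\inf_\pi V^\pi(\Theta)$.

### 2.2 The Stationary Predictor and Controller

Let $P$ and $\Sigma$ be the stabilizing solutions of the control and filtering Riccati equations. Put
$$\Gamma=R+B^\top PB,\quad K=\Gamma^{-1}B^\top PA,\quad S=C\Sigma C^\top+I,\quad L=\Sigma C^\top S^{-1},\quad F=AL.$$
With $A_c=A-BK$ and $A_f=A-FC$, we have
$$P=A_c^\top PA_c+C^\top QC+K^\top RK,\qquad RK=B^\top PA_c,\qquad \Sigma=A_f\Sigma A_f^\top+I+FF^\top. \tag{1}$$

Let $v_t=(y_t,u_t)$ be any signal that vanishes at negative times. Starting from $\hat x_0=0$, define
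$$\hat x_{t+1}=A_f\hat x_t+Bu_t+Fy_t,\qquad e_t=y_t-C\hat x_t,\qquad r_t=u_t+K(\hat x_t+Le_t).$$
Thus $e$ is the prediction error of $\Theta$, and $r$ is the deviation from its stationary optimal control. The map $v\mapsto(e,r)$ has the inverse
$$\hat x_{t+1}=A_c(\hat x_t+Le_t)+Br_t,\qquad y_t=C\hat x_t+e_t,\qquad u_t=r_t-K(\hat x_t+Le_t).$$

All these maps are convolutions. We write $e=\mathsf N_\Theta v$, $r=\mathsf D_\Theta v$ and $v=\mathsf X_\Theta e+\mathsf Y_\Theta r$. Dropping the subscript,
$$\mathsf{XN}+\mathsf{YD}=I,\qquad \mathsf{NX}=I,\qquad \mathsf{DY}=I,\qquad \mathsf{NY}=0,\qquad \mathsf{DX}=0. \tag{2}$$
This is the classical doubly coprime factorization (Nett et al., 1984). The lag-zero coefficients of $\mathsf N$ and $\mathsf D$ are $[I\ \ 0]$ and $[KL\ \ I]$.

**Notation.** The constants in $\lesssim$, $\asymp$, $O$ and $\Omega$ depend only on $\kappa$ and $\rho$ from Assumption 1 below. For matrices, $\|\cdot\|$ is the operator norm.

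A filter $\mathsf F=(\mathsf F_j)_{j\in\mathbb Z}$ acts by convolution. It is causal if $\mathsf F_j=0$ for $j<0$, and its adjoint is $(\mathsf F^*)_j=\mathsf F_{-j}^\top$. With $\omega=\rho^{-1/2}$, set
$$\|\mathsf F\|_2^2=\sum_j\|\mathsf F_j\|_F^2,\qquad \|\mathsf F\|_\omega=\sum_j\omega^{|j|}\|\mathsf F_j\|.$$
We call $\mathsf F$ *bounded* if $\|\mathsf F\|_\omega\lesssim1$. The norm $\|\cdot\|_\omega$ is submultiplicative and dominates the operator norms on $\ell^2$ and $\ell^\infty$. Multiplying by a bounded filter on either side increases $\|\cdot\|_2$ by at most a constant factor.

### 2.3 Sim-to-real Transfer

The learner knows a class $\mathcal E$ that contains the real system $\Theta^\star$. Define
$$\mathrm{Gap}_\Theta(\pi)=V^\pi(\Theta)-V^\star(\Theta),\qquad \mathrm{Gap}=\mathrm{Gap}_{\Theta^\star}.$$
We compare simulators through their predictors:
$$\mathrm d(\Theta,\Theta')=\|\mathsf N_\Theta-\mathsf N_{\Theta'}\|_2.$$
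An $\varepsilon$-net is a subset of $\mathcal E$ that comes within distance $\varepsilon$ of every simulator. A finite class is a $0$-net of itself.

### 2.4 Robust Adversarial Training Algorithm

The policy $\pi_{\rm RT}$ minimizes $\sup_{\Theta\in\mathcal E}\mathrm{Gap}_\Theta(\pi)$. If the minimum is not attained, take any policy within $1$ of the infimum.

## 3 Main Results

**Assumption 1.** There are $\kappa\ge1$ and $\rho\in(0,1)$ such that $\kappa^{-1}I\preceq Q,R\preceq\kappa I$ and, for all $\Theta\in\mathcal E$ and $j\ge0$,
$$\|A\|,\|B\|,\|C\|,\|K\|,\|F\|\le\kappa,\qquad \|A_c^j\|,\|A_f^j\|\le\kappa\rho^j.$$

This follows from Assumptions 2 and 3 of Hu et al. It only asks each simulator to be well behaved under its own controller and filter. By (1), it gives $\|P\|,\|\Sigma\|,\|L\|,\|S\|\lesssim1$. Hence the lag-$j$ coefficients of $\mathsf N,\mathsf D,\mathsf X,\mathsf Y$ have norm $O(\rho^j)$.

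The next assumption is optional. It is the stability part of their Assumption 1, with constants uniform over the class.

**Assumption 2.** $\|A^j\|\le\kappa\rho^j$ for all $\Theta\in\mathcal E$ and $j\ge0$.

**Theorem 1.** *Under Assumption 1, there is $c=c(\kappa,\rho)$ with the following property. Let $\mathcal E$ have an $\varepsilon$-net of size at most $M$, where $M\ge2$, and put $\Lambda=\log(MH(m+p))$.*

*(a) If Assumption 2 holds and $\varepsilon\le1/c$, then*
$$\mathrm{Gap}(\pi_{\rm RT})\le c\big(\sqrt{mH\log M}+\varepsilon^2H+m\Lambda\big).$$

*(b) If $\varepsilon\le(m+p)^{-2}e^{-c\sqrt\Lambda}$, then without Assumption 2,*
$$\mathrm{Gap}(\pi_{\rm RT})\le c\big(\sqrt{mH\log M}+\varepsilon^2H\big)+m\,e^{c\sqrt\Lambda}.$$

For finite classes, take $\varepsilon=0$. The factor $e^{c\sqrt\Lambda}$ grows more slowly than every power of $MH(m+p)$. The next proposition treats parametric classes.

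**Proposition 2.** *Let $\mathcal E$ satisfy Assumption 1 and be parametrized by a subset of $[0,1]^k$. Suppose $A,B,C$ are $J$-Lipschitz from $\ell_\infty$ to the operator norm, and put $\chi=\log((2+J)(m+p)H)$. Then*
$$\mathrm{Gap}(\pi_{\rm RT})\lesssim\sqrt{mkH\chi}+\begin{cases}mk\chi&\text{under Assumption 2},\\ m\,e^{O(k+\sqrt{k\chi})}&\text{in general.}\end{cases}$$
*Here and in Theorem 1, $m$ may be replaced by the dimension of the span of the rows of all matrices $B$ in the class.*

The table compares the coefficient of $H$ under the square root, up to logarithms, on the three classes treated in Appendix G of Hu et al.

| Simulator class | Hu et al. | This paper |
|---|---|---|
| General | $np^2(n+m+p)(n+p)^2(m+p)^2$ | $mn(n+m+p)$ |
| $k$ parameters | $kp^2(m+p)^2(n+p)^2$ | $mk$ |
| $k$ linear parameters, known filter gain | $(n+p)^2k^5\log^{2k}H$ | $k\min(m,kn)$ |

The two theorems use covers in different metrics, so we do not claim a formal comparison for every class. However, our leading term cannot be improved as a function of $m$, $M$ and $H$.

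**Theorem 3 (Lower Bound).** *There are absolute constants $\kappa,\rho,c$ such that the following holds. Let $m\ge1$, $M\ge2$ and $H\ge c\,(m/\log M+\log M/m)$. Then some class of at most $M$ simulators with $m$ inputs satisfies Assumptions 1 and 2, and every policy $\pi$ has*
$$\max_{\Theta\in\mathcal E}\mathrm{Gap}_\Theta(\pi)\ge c^{-1}\sqrt{mH\log M}.$$

The additive term in Theorem 1(b) cannot be a polynomial in $m$ and $\Lambda$. This follows by discretizing a construction of Chen and Hazan (2021).

**Theorem 4 (Cost of Instability).** *For every large $M$, there is a class of at most $M$ simulators with $m=n=p\asymp(\log M)^{1/3}$ that satisfies Assumption 1 with absolute constants and has the following property. For every $H\ge m$, every policy has worst-case gap at least $\exp(\Omega((\log M)^{1/3}))$.*

## 4 Analysis

A subscript $\star$ refers to $\Theta^\star$. From now on, $e=\mathsf N_\star v$ and $r=\mathsf D_\star v$, and $\|r\|^2=\sum_{t=0}^H\|r_t\|^2$.

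### 4.1 The Reduction

**Lemma 5 (Reduction).** *Every policy satisfies $\mathrm{Gap}(\pi)+m\asymp\mathbb E\|r\|^2+m$.*

Regret representations of this type are standard (Ziemann and Sandberg, 2022; Liu, 2026). What we need is that the boundary error is $O(m)$, whatever $n$ and $p$ are.

### 4.2 Comparing Two Simulators

**Lemma 6 (Sensitivity).** *For all $\Theta,\Theta'\in\mathcal E$, we have $\|\mathsf D_\Theta\mathsf X_{\Theta'}\|_2\lesssim\mathrm d(\Theta,\Theta')$.*

No state-space realization is recovered, which is why controllability and observability play no role.

Call $\Theta$ *safe* if $\|\mathsf N_\Theta\mathsf Y_\star\|_\omega\le c_0$, where $c_0=c_0(\kappa,\rho)$ is a small constant. The controller of a safe simulator stabilizes the real system.

**Lemma 7 (Safe Simulators).**

*(i) If $\Theta$ is safe, the map $v\mapsto(\mathsf N_\star v,\mathsf D_\Theta v)$ has a bounded causal inverse $[\mathsf X^\Theta\ \ \mathsf Y^\Theta]$. Moreover, $\|\mathsf D_\star\mathsf X^\Theta\|_2\lesssim\mathrm d(\Theta,\Theta^\star)$.*

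*(ii) We have $\|\mathsf N_\Theta-\mathsf N_\star\|_\omega\lesssim\mathrm d(\Theta,\Theta^\star)^{1/4}$. In particular, $\Theta$ is safe if $\mathrm d(\Theta,\Theta^\star)$ is below a small constant.*

### 4.3 The Algorithm

Let $\mathcal G$ be the net and $q=m+p$. The constants $\ell,c_1,c_2$ depend only on $\kappa,\rho$ and are chosen sufficiently large, in this order. Set
$$\lambda=\lceil c_2\sqrt\Lambda\rceil,\qquad \gamma=\sqrt q\,e^{c_1\lambda},\qquad b_i=e^\lambda\gamma^i,\qquad \tau=\Big\lceil\sqrt{H\log M/m}+c_1\lambda^2\Big\rceil.$$
Let $\mathcal A$ contain the coordinate vectors of $\mathbb R^p$ and one top left singular vector of $(\mathsf N_\Theta\mathsf Y_{\Theta'})_j$ for each $\Theta,\Theta'\in\mathcal G$ and $1\le j\le\ell$. Let $\eta_t\sim N(0,I_m)$ be independent. All filters act on the full history from time $0$.

**Algorithm 1 (Probe, Fit, Commit).** The algorithm runs in rounds $i=0,1,\dots$. Let $t_0$ be the first step of the current round, and put $t_1=t_0+\lambda\ell$.

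1. **Probe.** For $t_0\le t<t_1$, play $u_t=b_ie^\lambda\eta_t$ if $\ell$ divides $t-t_0$, and $u_t=0$ otherwise. A simulator $\Theta\in\mathcal G$ *passes* if $|a^\top(\mathsf N_\Theta v)_t|\le b_i$ for all $a\in\mathcal A$ and $t_0<t\le t_1$. Let $\Theta_0$ be the first that passes.
2. **Fit** (round $0$ only). For $t_1\le t<t_2:=t_1+2\tau$, choose $u_t$ so that $(\mathsf D_{\Theta_0}v)_t=\eta_t$. Let $\hat\Theta\in\mathcal G$ minimize
$$\mathcal L(\Theta)=\sum_{t=t_1+\tau}^{t_2-1}\|(\mathsf N_\Theta v)_t\|^2.$$
In later rounds, skip this step and put $\hat\Theta=\Theta_0$.
3. **Commit.** From then on, choose $u_t$ so that $(\mathsf D_{\hat\Theta}v)_t=0$.

**Alarm.** If no simulator passes, or if the prescribed input would give $\|v_t\|>b_{i+1}$, play $u_t=0$ and start the next round at time $t+1$.

Under Assumption 2 we use a *stable variant*. It omits the probe, sets $t_1=0$ and $\mathsf D_{\Theta_0}v:=u$, and plays zero forever after an alarm.

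### 4.4 The Gap of the Algorithm

**Theorem 8.** *For every $\Theta^\star\in\mathcal E$, the stable variant satisfies the bound of Theorem 1(a), and Algorithm 1 satisfies the bound of Theorem 1(b), under the respective hypotheses.*

Theorem 1 follows because $\pi_{\rm RT}$ minimizes the worst-case gap.

The proof is in Appendix C, and its outline is short. An unsafe simulator survives each pulse with probability $O(e^{-\lambda})$. So $\lambda\approx\sqrt{\log M}$ pulses remove all unsafe simulators, while the state grows by only $e^{O(\lambda)}$. Fitting then costs about $m\tau$ and leaves squared error about $\varepsilon^2+\log M/\tau$. By Lemmas 5 and 7, committing costs $H$ times this error. Our choice of $\tau$ balances the two costs.

## 5 Conclusion

For long horizons, the worst-case sim-to-real gap over classes of $M$ partially observed simulators has order $\sqrt{mH\log M}$, whether or not the simulators are stable. We have not determined the exact additive cost of instability: its exponent lies between $(\log M)^{1/3}$ and $(\log M)^{1/2}$. We have also not optimized the dependence on $\kappa$ and $\rho$.

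## Appendix A. Auxiliary Facts

We use three standard results.

**(F1)** (Hanson–Wright; Rudelson and Vershynin, 2013.) Let $g$ be standard Gaussian and $T$ symmetric of finite rank. With probability at least $1-2e^{-x}$, we have $|g^\top Tg-\operatorname{tr}T|\lesssim\|T\|_F\sqrt x+\|T\|x$.

**(F2)** (Davidson and Szarek, 2001.) For an $a\times b$ standard Gaussian matrix with $a\ge b$, each of the bounds $\sigma_{\min}\ge\sqrt a-\sqrt b-x$ and $\sigma_{\max}\le\sqrt a+\sqrt b+x$ fails with probability at most $e^{-x^2/2}$.

**(F3)** (Assouad; Tsybakov, 2009, Theorem 2.12.) Let the laws $\mathbb P_\sigma$, $\sigma\in\{\pm1\}^k$, be within total variation $\alpha$ whenever their indices differ in one coordinate. Then every estimator has expected Hamming error at least $k(1-\alpha)/2$ for some $\sigma$.

Let $W=\operatorname{diag}(Q,R)$.

**Lemma 9 (Orthogonality).** *For every simulator, $\mathsf Y^*W\mathsf Y=\Gamma$, and $\mathsf Y^*W\mathsf X$ is supported on strictly negative lags.*

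*Proof.* Put $U=\binom{C}{-K}$. Then $\mathsf Y_0=\binom0I$ and $\mathsf X_0=\binom I{-KL}$. For $s\ge1$, we have $\mathsf Y_s=UA_c^{s-1}B$ and $\mathsf X_s=UA_c^sL$. By (1), $\sum_{s\ge0}(A_c^s)^\top U^\top WUA_c^s=P$. Hence, for $j\ge0$,
$$(\mathsf Y^*W\mathsf X)_j=\sum_{s\ge0}\mathsf Y_s^\top W\mathsf X_{s+j}=(-RK+B^\top PA_c)A_c^jL=0.$$
In the same way, $(\mathsf Y^*W\mathsf Y)_0=\Gamma$, and $(\mathsf Y^*W\mathsf Y)_j=(-RK+B^\top PA_c)A_c^{j-1}B=0$ for $j\ge1$. The negative lags of $\mathsf Y^*W\mathsf Y$ vanish by symmetry. ∎

**Lemma 10 (Innovations).** *The process $e$ is centered Gaussian and does not depend on the policy. There is $\zeta\sim N(0,\Sigma-I)$, independent of $e$, such that the vectors $\bar e_t=e_t+CA_f^t\zeta$ are i.i.d. $N(0,S)$. Moreover, $\operatorname{Cov}(e_0,\dots,e_t)\asymp I$ for every $t$.*

*Proof.* The error $\tilde x=x-\hat x$ satisfies $\tilde x_0=x_0$ and
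$$\tilde x_{t+1}=A_f\tilde x_t+w_t-Fz_t,\qquad e_t=C\tilde x_t+z_t.$$
By (1), $\Sigma\succeq I$. Replacing $x_0$ by $x_0+\zeta\sim N(0,\Sigma)$ starts the Kalman filter in steady state. Its innovations are the $\bar e_t$, so they are i.i.d. $N(0,S)$.

Let $\mathcal O$ be the stack of the matrices $CA_f^s$. Then
$$\operatorname{Cov}(e)=I\otimes S-\mathcal O(\Sigma-I)\mathcal O^\top. \tag{3}$$
The vector $\bar e$ is $\mathcal O(x_0+\zeta)$ plus an independent term, so $\mathcal O\Sigma\mathcal O^\top\preceq I\otimes S$. Also $\Sigma-I\preceq(1-1/\|\Sigma\|)\Sigma$. Therefore $I/\|\Sigma\|\preceq\operatorname{Cov}(e)\preceq\|S\|I$. ∎

## Appendix B. Proofs of Lemmas 5–7

**Proof of Lemma 5.** All filters here belong to $\Theta^\star$. Let $\mathscr F_t$ be generated by $e_0,\dots,e_t$ and the private randomness. Every policy produces an adapted process $r$, and $r=0$ is produced by a policy that knows $\Theta^\star$. Let $V_0$ be the cost of that policy.

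Since $v=\mathsf Xe+\mathsf Yr$, the cost is finite exactly when $\mathbb E\|r\|^2$ is finite. In that case
$$V^\pi=V_0+2\,\mathbb E\sum_{t\le H}g_t^\top r_t+\mathbb E\sum_{t\le H}(\mathsf Yr)_t^\top W(\mathsf Yr)_t, \tag{4}$$
where
$$g_t=\mathbb E\Big[\sum_{s=t}^H\mathsf Y_{s-t}^\top W(\mathsf Xe)_s\,\Big|\,\mathscr F_t\Big]\in\mathbb R^m.$$
The last term of (4) is $\asymp\mathbb E\|r\|^2$, because $\mathsf Y$ and its causal left inverse $\mathsf D$ are bounded.

Extend the sum defining $g_t$ to $s=\infty$. The added part has $L^2$ norm $O(\sqrt m\,\rho^{H-t})$. By Lemma 9, the extended sum equals $\sum_{j\ge1}(\mathsf Y^*W\mathsf X)_{-j}e_{t+j}$. By (3), the cross-covariance of $e_{t+j}$ with $(e_0,\dots,e_t)$ has norm $O(\rho^t)$. Lemma 10 then gives $\operatorname{Cov}(\mathbb E[e_{t+j}\mid\mathscr F_t])\lesssim\rho^{2t}I$. Hence
$$\mathbb E\|g_t\|^2\lesssim m(\rho^{2t}+\rho^{2(H-t)}),\qquad \sum_{t\le H}\mathbb E\|g_t\|^2\lesssim m.$$

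Young's inequality in (4) yields
$$\Omega(\mathbb E\|r\|^2)-O(m)\le V^\pi-V_0\le O(\mathbb E\|r\|^2+m).$$
In particular, $V_0-O(m)\le V^\star\le V_0$. The lemma follows. ∎

**Proof of Lemma 6.** Primes refer to $\Theta'$. Put $\Delta=\mathsf N'-\mathsf N$. By (2),
$$\mathsf N\mathsf X'=I-\Delta\mathsf X',\qquad \mathsf Y=\mathsf X'\Delta\mathsf Y+\mathsf Y'\mathsf D'\mathsf Y.$$
Multiply $\mathsf{XN}+\mathsf{YD}=I$ by $\mathsf Y^*W$ on the left and by $\mathsf X'$ on the right. Lemma 9 gives
$$\Gamma\mathsf D\mathsf X'=\mathsf Y^*W\mathsf X'-\mathsf Y^*W\mathsf X\,\mathsf N\mathsf X'.$$
Substituting the two preceding identities,
$$\Gamma\mathsf D\mathsf X'=(\Delta\mathsf Y)^*\mathsf X'^*W\mathsf X'+\mathsf Y^*W\mathsf X\Delta\mathsf X'+\big[(\mathsf D'\mathsf Y)^*\mathsf Y'^*W\mathsf X'-\mathsf Y^*W\mathsf X\big].$$
By Lemma 9, the bracket is supported on strictly negative lags, while the left side is causal. So $\Gamma\mathsf D\mathsf X'$ is the causal part of the first two terms. Each of these has $\|\cdot\|_2$-norm $O(\|\Delta\|_2)$, and $\Gamma\succeq R$. ∎

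**Proof of Lemma 7.** (i) By (2) for $\Theta$ and for $\Theta^\star$,
$$I-\mathsf X_\Theta(\mathsf N_\Theta\mathsf Y_\star)\mathsf D_\star=(\mathsf X_\Theta\mathsf N_\Theta\mathsf X_\star)\mathsf N_\star+\mathsf Y_\Theta\mathsf D_\Theta.$$
For small $c_0$, a Neumann series gives a bounded causal inverse of the left side. Thus $\binom{\mathsf N_\star}{\mathsf D_\Theta}$ has a bounded causal left inverse. This filter is square and has an invertible lag-zero coefficient, so the inverse is two-sided.

In particular, $\mathsf D_\Theta\mathsf X^\Theta=0$, and so $\mathsf X^\Theta=\mathsf X_\Theta\mathsf N_\Theta\mathsf X^\Theta$. Apply Lemma 6 to the first factor of $\mathsf D_\star\mathsf X^\Theta=(\mathsf D_\star\mathsf X_\Theta)(\mathsf N_\Theta\mathsf X^\Theta)$.

(ii) The lag-$j$ coefficient of $\mathsf N_\Theta-\mathsf N_\star$ has norm $O(\min(\mathrm d,\rho^j))=O(\mathrm d^{1/4}\rho^{3j/4})$. Sum this against $\omega^j=\rho^{-j/2}$. Finally, $\mathsf N_\Theta\mathsf Y_\star=(\mathsf N_\Theta-\mathsf N_\star)\mathsf Y_\star$. ∎

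## Appendix C. Proof of Theorem 8

Let $\Theta^\circ\in\mathcal G$ be within $\varepsilon$ of $\Theta^\star$. For the analysis, run the algorithm until time $H'=\max(H,t_2)$. Until the final step of the proof, implied constants do not depend on $c_1$ or $c_2$.

Taking $c_2$ large given $c_1$, we have
$$e^\Lambda\gamma\le e^{\lambda^2/100},\qquad (H'+1)|\mathcal A|\le e^{\lambda^2}. \tag{5}$$
Taking $c$ large in Theorem 1, we have $\varepsilon\le e^{-c_1}$ in both cases, and $\varepsilon\le\gamma^{-4}$ in case (b).

In the stable variant, the inverse of $v\mapsto(e,u)$ is $\hat x_{t+1}=A\hat x_t+Bu_t+Fe_t$, $y_t=C\hat x_t+e_t$. It is bounded by Assumption 2. We denote it by $[\mathsf X^{\Theta_0}\ \mathsf Y^{\Theta_0}]$ and count this $\Theta_0$ as safe.

### C.1 Probing

**Lemma 11.** *Condition on the plant noise $(x_0,w,z)$ and on all earlier rounds, and disable the alarm. Then an unsafe $\Theta\in\mathcal G$ passes with probability at most $e^{-\lambda^2/2}$.*

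*Proof.* By (2),
$$\mathsf N_\Theta\mathsf Y_\star=\mathsf N_\Theta\mathsf X_\circ(\mathsf N_\circ-\mathsf N_\star)\mathsf Y_\star+(\mathsf N_\Theta\mathsf Y_\circ)(\mathsf D_\circ\mathsf Y_\star).$$
By Lemma 7(ii), the first term has $\|\cdot\|_\omega$-norm $O(\varepsilon^{1/4})$. Since $\Theta$ is unsafe, $\|\mathsf N_\Theta\mathsf Y_\circ\|_\omega\gtrsim1$. The coefficients of $\mathsf N_\Theta\mathsf Y_\circ$ are $O((j+1)\rho^j)$, and the lag-zero coefficient vanishes. So for a suitable constant $\ell$, there are $1\le j'\le\ell$ and $a\in\mathcal A$ with $\|a^\top(\mathsf N_\Theta\mathsf Y_\circ)_{j'}\|\gtrsim1$.

Let $\mathsf G$ be the causal filter from $u$ to $v$ in the noiseless real system. Its coefficients may grow, but all products below are causal and hence well defined. When $e=0$, the predictor follows this noiseless system. Therefore $\mathsf Y_\star=\mathsf G\mathsf Y_\star^u$, where $\mathsf Y_\star^u$ is the input block of $\mathsf Y_\star$. Exchanging $\star$ and $\circ$ in the display gives
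$$a^\top\mathsf N_\Theta\mathsf Y_\circ=O(\varepsilon^{1/4})+(a^\top\mathsf N_\Theta\mathsf G)(\mathsf Y_\star^u\mathsf D_\star\mathsf Y_\circ).$$
The last factor is bounded and causal. Hence $\|a^\top(\mathsf N_\Theta\mathsf G)_j\|\gtrsim1$ for some $j\le j'$. We have $j\ge1$ because $(\mathsf N_\Theta\mathsf G)_0=0$.

Now consider a pulse at time $t$. The test statistic $a^\top(\mathsf N_\Theta v)_{t+j}$ equals
$$b_ie^\lambda\,a^\top(\mathsf N_\Theta\mathsf G)_j\,\eta_t$$
plus a function of the conditioning variables and the earlier pulses. It does not depend on later pulses, since $j\le\ell$. Given the earlier pulses, it is therefore Gaussian with standard deviation $\Omega(b_ie^\lambda)$. It lies in $[-b_i,b_i]$ with probability $O(e^{-\lambda})\le e^{-\lambda/2}$. Multiply these bounds over the $\lambda$ pulses. ∎

### C.2 Alarms

Put $e_{\max}=\max\{|a^\top e_t|:a\in\mathcal A,\ t\le H'\}$, so that $\|e_t\|\le\sqrt q\,e_{\max}$. Call round $i$ *calm* if $e_{\max}\le e^\lambda\gamma^{i/2}/2$. This depends only on the plant noise. By Lemma 10, (5) and a union bound,
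$$\mathbb P(\text{round }i\text{ is not calm})\le2e^{\lambda^2}e^{-\Omega(e^{2\lambda}\gamma^i)}\le e^{-(i+1)\lambda^2}. \tag{6}$$

Call a round *regular* if, with its alarm disabled, no unsafe simulator passes and all its $\eta_t$ have norm at most $\sqrt m\,e^\lambda$. Condition on the plant noise and the earlier rounds. By Lemma 11, (F2) and (5), a round is irregular with probability at most
$$Me^{-\lambda^2/2}+e^{-\lambda^2}\le e^{-\lambda^2/4}. \tag{7}$$

**Lemma 12.** *Consider a calm and regular round, run with its alarm disabled. Then $\Theta_0$ exists and is safe. If $\hat\Theta$ is also safe, the alarm condition is never met.*

*Proof.* Since $e=\mathsf N_\star v$, there is a constant $c_*\ge1$ with
$$\|y_t\|\le\|e_t\|+c_*\max_{s<t}\|v_s\|. \tag{8}$$
Let $\mu_i$ be the largest value of $\|v_s\|$ before round $i$, with $\mu_0=0$. The alarm rule and (8) give
$$\mu_{i+1}\le\sqrt q\,e_{\max}+c_*\max(\mu_i,b_{i+1}).$$
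Since $\gamma\ge4c_*^2$, induction yields
$$\mu_i\le\gamma^{i/2}\sqrt q\,e_{\max}+2c_*b_i. \tag{9}$$

In a calm round, $\mu_i\lesssim\sqrt q\,b_i$. The pulses have norm at most $\sqrt m\,e^{2\lambda}b_i$. Applying (8) for $\lambda\ell$ steps gives
$$\|v_t\|\le\sqrt q\,e^{O(\lambda)}b_i \tag{10}$$
throughout the probe. By Lemma 7(ii) and $\varepsilon^{1/4}\le1/\gamma$, for large $c_1$,
$$|a^\top(\mathsf N_\circ v)_t|\le e_{\max}+O(\varepsilon^{1/4})\sqrt q\,e^{O(\lambda)}b_i\le b_i.$$
So $\Theta^\circ$ passes. Thus $\Theta_0$ exists, and it is safe by regularity.

Lemma 7 gives $v=\mathsf X^{\Theta_0}e+\mathsf Y^{\Theta_0}\mathsf D_{\Theta_0}v$. The signal $\mathsf D_{\Theta_0}v$ obeys a bound of the form (10) before $t_1$, and equals $\eta_t$ during the fit. So (10) persists through the fit, with a larger constant. The same argument for a safe $\hat\Theta$ extends (10) through the commit phase. For large $c_1$, this bound is below $b_{i+1}$. In the stable variant, only this last paragraph is needed. ∎

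**Lemma 13.** $\mathbb E\|r\|^4\lesssim H^2\gamma^{12}$.

*Proof.* Let $N$ be the number of alarms. In rounds $i\ge1$ we have $\hat\Theta=\Theta_0$, so a calm and regular round raises no alarm. If round $i$ is calm, so are all later rounds. The event $N\ge2i$ requires alarms in each of the rounds $i,\dots,2i-1$. By (6) and (7),
$$\mathbb P(N\ge2i)\le2e^{-i\lambda^2/4}.$$
Together with (5), this gives $\mathbb E\gamma^{8N}\lesssim\gamma^8$.

By (9), $\max_t\|v_t\|\lesssim\gamma^{N+1}(e^\lambda+e_{\max})$. Also $\mathbb Ee_{\max}^8\lesssim\lambda^8$ by (5). Cauchy–Schwarz yields $\mathbb E\max_t\|v_t\|^4\lesssim\gamma^8e^{4\lambda}\le\gamma^{12}$.

In the stable variant, $\|u_t\|\le b_1$ always, so $\max_t\|v_t\|\lesssim b_1+\sqrt q\,e_{\max}$ and the same bound holds. Finally, $\|r\|^2\lesssim H\max_t\|v_t\|^2$. ∎

### C.3 Fitting

Fix safe $\Theta_0$ and $\Theta$ in advance. The *frozen trajectory* for this pair is round $0$, run with the same noise and $\eta$, with the alarm disabled, and with the two selections replaced by $\Theta_0$ and $\Theta$. It is linear in $(e,\eta)$, and hence centered Gaussian. Before $t_2$ it does not depend on $\Theta$. There are at most $M^2$ pairs.

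Let $s=\mathsf D_{\Theta_0}v$ on $[0,t_2)$. During the probe, $y_t=e_t-\sum_{j\ge1}(\mathsf N_\star)_jv_{t-j}$. So the operator norm of the map from $(e,\eta)$ to $v$ on $[0,t_1)$ is $e^{O(\lambda)}$. After the probe, $s_t=\eta_t$. Therefore
$$\operatorname{Cov}(s)\lesssim\beta I,\qquad \mathbb E\|s\|^2\lesssim m(\beta+\tau), \tag{11}$$
where $\beta=e^{O(\lambda)}$ in general and $\beta=1$ in the stable variant.

**Lemma 14.** *There is a random variable $Z\ge1$ with $\mathbb EZ\lesssim\log M$ such that the following holds with probability $1-O(e^{-\lambda^2})$. For every safe $\Theta_0$, each minimizer $\hat\Theta$ of $\mathcal L$ on the frozen trajectory is safe and satisfies*
$$\mathrm d(\hat\Theta,\Theta^\star)^2\lesssim\varepsilon^2+Z/\tau.$$

*Proof.* **Step 1: passing to a stationary process.** Extend $\xi_t=(\bar e_t,\eta_t)$ to an i.i.d. sequence on $\mathbb Z$. Its covariance is $\operatorname{diag}(S,I)\asymp I$. Let $\mathsf Z=[\mathsf X^{\Theta_0}\ \mathsf Y^{\Theta_0}]$ and $\bar v=\mathsf Z\xi$. Define $\bar{\mathcal L}$ as $\mathcal L$ with $\bar v$ in place of $v$.

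Before $t_2$ we have $v=\mathsf Z(e,s)$. By Lemma 10 and (11), the difference $(e_t,s_t)-\xi_t$ has $L^2$ norm $O(\sqrt{q\beta}\,\omega^{t_1-t})$ for all $t<t_2$. Bounded causal filters preserve this estimate. The window in $\mathcal L$ starts at $t_1+\tau$, so
$$\mathbb E|\mathcal L(\Theta)-\bar{\mathcal L}(\Theta)|\lesssim\tau q\beta\,\omega^{-\tau}\le e^{-2\lambda^2}$$
for large $c_1$. By Markov's inequality and a union bound, with probability $1-O(e^{-\lambda^2})$ this difference is at most $1$ for all safe $\Theta_0$ and all $\Theta\in\mathcal G$.

**Step 2: concentration.** Write $\xi$ as a linear image of a standard Gaussian sequence $g$. Let $\mathbf Eg$ and $\mathbf Fg$ be the restrictions of $\bar e$ and $(\mathsf N_\Theta-\mathsf N_\star)\mathsf Z\xi$ to the window. Since $\mathsf N_\star\bar v=\bar e$,
$$\bar{\mathcal L}(\Theta)-\bar{\mathcal L}(\Theta^\star)=\|\mathbf Fg\|^2+2\langle\mathbf Eg,\mathbf Fg\rangle.$$
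We have $\|\mathbf E\|,\|\mathbf F\|\lesssim1$. Because $\mathsf Z$ and its inverse are bounded,
$$\nu_\Theta:=\|\mathbf F\|_F^2\asymp\tau\,\mathrm d(\Theta,\Theta^\star)^2.$$
The cross term has mean zero, since $\mathsf N_\Theta-\mathsf N_\star$ vanishes at lag zero. So the quadratic form has trace $\nu_\Theta$, squared Frobenius norm $O(\nu_\Theta)$ and operator norm $O(1)$. By (F1), with probability at least $1-2e^{-x}$,
$$|\bar{\mathcal L}(\Theta)-\bar{\mathcal L}(\Theta^\star)-\nu_\Theta|\le\nu_\Theta/2+O(x).$$

Let $Z-1$ be the largest positive excess of the left side over $\nu_\Theta/2$, among all safe $\Theta_0$ and all $\Theta\in\mathcal G$. A union bound gives $\mathbb EZ\lesssim\log M$. It also gives $Z\lesssim\lambda^2$ with probability $1-O(e^{-\lambda^2})$.

**Step 3: conclusion.** On these events, $\mathcal L(\hat\Theta)\le\mathcal L(\Theta^\circ)$ implies
$$\nu_{\hat\Theta}/2-Z\le3\nu_{\Theta^\circ}/2+Z.$$
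This is the claimed estimate. Its right side, $\varepsilon^2+Z/\tau$, is $O(1/c_1)$, so $\hat\Theta$ is safe by Lemma 7(ii). ∎

### C.4 Committing

**Lemma 15.** *There is a random variable $Z'\ge0$ with $\mathbb EZ'\lesssim\beta\log M$ such that, simultaneously on all frozen trajectories,*
$$\|r\|^2\lesssim H\,\mathrm d(\Theta,\Theta^\star)^2+m(\beta+\tau)+Z'.$$

*Proof.* Put $s'=\mathsf D_\Theta v$. It vanishes from $t_2$ on. Before $t_2$,
$$s'=\mathsf D_\Theta\mathsf X^{\Theta_0}e+\mathsf D_\Theta\mathsf Y^{\Theta_0}s.$$
The first term has $m$ coordinates per step and covariance $O(I)$, and $t_2\lesssim\tau$. So $s'$ also satisfies (11).

Next, $r=\mathsf D_\star\mathsf X^\Theta e+\mathsf D_\star\mathsf Y^\Theta s'$. Lemmas 7 and 10 give
$$\operatorname{Cov}(r)\lesssim\beta I,\qquad \mathbb E\|r\|^2\lesssim H\,\mathrm d(\Theta,\Theta^\star)^2+m(\beta+\tau).$$
For positive semidefinite $T$, we have $\|T\|_F^2\le\|T\|\operatorname{tr}T$. Hence (F1) gives $\|r\|^2\le2\,\mathbb E\|r\|^2+O(\beta x)$ with probability at least $1-2e^{-x}$. Let $Z'$ be the maximum of $(\|r\|^2-2\,\mathbb E\|r\|^2)_+$ over the pairs, and apply a union bound. ∎

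### C.5 Completing the Proof

Let $\mathcal V$ be the event that round $0$ is calm and regular and that the conclusion of Lemma 14 holds. Then $\mathbb P(\mathcal V^c)\lesssim e^{-\lambda^2/4}$.

On $\mathcal V$, Lemma 12 shows that $\Theta_0$ is safe, and Lemma 14 then shows that $\hat\Theta$ is safe. By Lemma 12 again, no alarm occurs. So the actual trajectory is the frozen trajectory for $(\Theta_0,\hat\Theta)$. Lemmas 14 and 15 give
$$\mathbb E[\|r\|^2\mathbf 1_{\mathcal V}]\lesssim\varepsilon^2H+\frac{H\log M}{\tau}+m\tau+\beta(m+\log M).$$
By Cauchy–Schwarz, Lemma 13 and (5),
$$\mathbb E[\|r\|^2\mathbf 1_{\mathcal V^c}]\lesssim H\gamma^6e^{-\lambda^2/8}\le1.$$

Now fix $c_1$ and $c_2$. Then $H\log M/\tau+m\tau\lesssim\sqrt{mH\log M}+m\Lambda$. Also $\beta=1$ in case (a), and $\beta=e^{O(\sqrt\Lambda)}$ in case (b). Lemma 5 completes the proof. ∎

## Appendix D. Proof of Proposition 2

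Suppose the matrices of $\Theta$ and $\Theta'$ differ by at most $\delta$ in operator norm. The Kalman gain minimizes the error covariance, so
$$\Sigma'\preceq(A'-FC')\Sigma'(A'-FC')^\top+I+FF^\top.$$
Subtracting (1) gives $\Sigma'-\Sigma\preceq A_f(\Sigma'-\Sigma)A_f^\top+O(\delta)I$. Iterating this, and then exchanging the two systems, gives $\|\Sigma-\Sigma'\|\lesssim\delta$. Hence $\|F-F'\|\lesssim\delta$.

For $j\ge1$, we have $\mathsf N_j=-CA_f^{j-1}[F\ \ B]$. A telescoping sum gives $\|\mathsf N_j-\mathsf N_j'\|\lesssim j\rho^j\delta$, and so $\mathrm d(\Theta,\Theta')\lesssim\sqrt p\,\delta$. Choosing one simulator from each occupied cell of a grid yields an $\varepsilon$-net with
$$\log M\lesssim k\log(2+pJ/\varepsilon).$$

Under Assumption 2, take $\varepsilon=1/(c\sqrt H)$ in Theorem 1(a).

In general, take $\varepsilon=e^{-c'(k+\chi)}$. Then $\Lambda\lesssim c'k(k+\chi)$, so the hypothesis of Theorem 1(b) holds for a large constant $c'$. The leading term is $O(\sqrt{mkH\chi}+k\sqrt{mH})$. If $k\le\chi$, the second summand is at most the first. Otherwise $H\le e^k$, and the second summand is $me^{O(k)}$.

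For the last claim, let $\mathcal U$ be the span of the ranges of the matrices $R^{-1}B^\top$. Projecting an input $R$-orthogonally onto $\mathcal U$ leaves every $Bu$ unchanged and does not increase the cost. By (1), every $K$ maps into $\mathcal U$. So restricting the inputs to $\mathcal U$ preserves $V^\star$ and the assumptions, and it does not increase $\mathrm d$. ∎

## Appendix E. Proof of Theorem 3

**The class.** Let $k=\lfloor\log_2M\rfloor$, $T=\sqrt{kmH}$ and $\delta^2=a/T$, where $a$ is a small absolute constant. Implied constants below do not depend on $a$. For $c$ large given $a$, the hypothesis on $H$ ensures that $m\le a^2T$, that $\delta^2k\le1$, and that $mH/k$ is as large as we need.

Take $n=p=km$, $Q=I$, $R=I$, $A=I/2$ and $C=I$. For $\sigma\in\{\pm1\}^k$, let
$$B_\sigma=\delta\,\sigma\otimes I_m.$$
The filtering equation is scalar and gives $L=lI$ with $l\in(1/2,1)$. Since $B_\sigma^\top B_\sigma=\delta^2kI$, the control equation splits into scalar problems. It gives $K=\alpha B_\sigma^\top$, where $\alpha\in[1/4,2/3]$ does not depend on $\sigma$. Also $\|A_c\|,\|A_f\|\le1/2$. So both assumptions hold with absolute constants.

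Suppose some policy has gap at most $a^2T$ for every $\sigma$. Write $r^\sigma=\mathsf D_\sigma v$. By Lemma 5, $\mathbb E_\sigma\|r^\sigma\|^2\lesssim a^2T$.

**The policy gathers little information.** The input block of $\mathsf X_\sigma$ has coefficients $-KA_c^jL$. Its squared $\|\cdot\|_2$-norm is therefore $O(\|K\|_F^2)=O(\delta^2km)$. Hence
$$\mathbb E_\sigma\|u\|^2\lesssim\delta^2kmH+a^2T\lesssim aT.$$
Let $\sigma'$ differ from $\sigma$ in one coordinate. Even if the states are revealed, the Kullback–Leibler divergence between the two laws is at most $2\delta^2\mathbb E_\sigma\|u\|^2\lesssim a^2$. By Pinsker's inequality and (F3), every estimator of $\sigma$ has expected Hamming error at least $k/3$ for some $\sigma$.

**The policy reveals $\sigma$.** Split $y$ into $k$ blocks $y^i$ of dimension $m$. Starting from zero, define
$$g^i_t=\tfrac{1-l}2g^i_{t-1}+ly^i_t,\qquad h_t=\tfrac{1-l}2h_{t-1}+(1-l)u_{t-1}.$$
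The filtered state of simulator $\sigma$ is $\hat x_t+Le_t=g_t+B_\sigma h_t$. Let $G$ be the $m(H+1)\times k$ matrix with columns $g^i$. Then
$$r^\sigma=u+\alpha\delta^2k\,h+\alpha\delta\,G\sigma.$$
Both $G$ and $h$ are computed from the observations without knowing $\sigma$. Let $\hat\sigma$ minimize $\|r^{\sigma'}\|$ over $\sigma'$. The triangle inequality gives
$$\alpha\delta\|G(\hat\sigma-\sigma)\|\le2\|r^\sigma\|. \tag{12}$$

Under the true $\sigma$, we have $G=G^0+\delta\,\tilde u\,\sigma^\top$. Here $G^0$ is the value of $G$ under zero input, and $\tilde u$ is a bounded filter applied to $u$. The columns of $G^0$ are i.i.d. centered Gaussians. Their covariance is at least $I/9$, because the uncontrolled observations have covariance at least $I$ and the map $y^i\mapsto g^i$ has an inverse of norm at most $3$.

By (F2) and Markov's inequality, with probability at least $0.9$,
$$\sigma_{\min}(G^0)\ge\sqrt{mH}/4,\qquad \delta\|u\|\lesssim1,\qquad \|r^\sigma\|^2\lesssim a^2T.$$
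On this event, $\|G-G^0\|\lesssim\sqrt k$, so $\sigma_{\min}(G)\ge\sqrt{mH}/5$. By (12), the Hamming error of $\hat\sigma$ is then
$$O\Big(\frac{a^2T}{\delta^2mH}\Big)=O(ak).$$
Its expectation is at most $(0.1+O(a))k<k/3$ for every $\sigma$. This is a contradiction, so the worst-case gap exceeds $a^2T$. ∎

## Appendix F. Proof of Theorem 4

**The class.** Let $m=n=p$ be even and $B=C=Q=R=I$. Let $A$ range over a $2^{-m}$-net, in operator norm, of the ball $\{\|A\|\le24\}$. The net can be chosen with at most $(1+48\cdot2^m)^{m^2}=e^{O(m^3)}$ elements. So we may take $m\asymp(\log M)^{1/3}$.

Here $P=I+A^\top P(I+P)^{-1}A$, so $I\preceq P\preceq I+A^\top A$. By (1), $\|K\|^2\le\|P\|$ and $A_c^\top PA_c\preceq(1-1/\|P\|)P$. The filter is dual. Hence Assumption 1 holds with absolute constants.

**A small gap forces small states.** Suppose a policy has gap at most $2^{m/4}$ on the whole net. By Lemma 5 and $v=\mathsf Xe+\mathsf Yr$, every net point $\bar A$ satisfies
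$$\mathbb E_{\bar A}\sum_{t\le m}\|x_t\|^2\le\mathbb E_{\bar A}\sum_{t\le m}\|y_t\|^2\lesssim m^2+2^{m/4}\lesssim2^{m/4}.$$
Take any $A$ in the ball and a net point $\bar A$ within $2^{-m}$ of it. The divergence between the two laws of the trajectory up to time $m$ is at most
$$\tfrac12\,\mathbb E_{\bar A}\sum_{t<m}\|(A-\bar A)x_t\|^2=o(1).$$
By the inequalities of Markov and Pinsker, uniformly over the ball,
$$\mathbb P_A\big(\|x_{m/2}\|\ge2^{m/4}\big)=o(1). \tag{13}$$

**A random matrix forces large states.** This step is the argument of Chen and Hazan (2021). Draw $A$ with i.i.d. $N(0,64/m)$ entries. By (F2), $\|A\|\le24$ with probability $1-o(1)$. Let $\psi_t$ be the component of $x_t$ orthogonal to $x_0,\dots,x_{t-1}$.

Condition on $x_0$, all noises, the private randomness, and $Ax_0,\dots,Ax_{t-1}$. These determine $x_0,\dots,x_t$ and $u_t$. On the orthogonal complement of $x_0,\dots,x_{t-1}$, the matrix $A$ still has its original Gaussian law. So $x_{t+1}$ is a fixed vector plus $A\psi_t\sim N(0,64\|\psi_t\|^2I/m)$.

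For $t<m/2$, the vector $\psi_{t+1}$ is the projection of $x_{t+1}$ onto a fixed subspace of dimension at least $m/2$. Shifting a centered Gaussian can only decrease the probability of a centered ball. Therefore
$$\mathbb P(\|\psi_{t+1}\|<2\|\psi_t\|)\le\mathbb P(\chi^2_{m/2}<m/16)=e^{-\Omega(m)}.$$
Also $\|\psi_0\|\ge1$ with probability $1-o(1)$. So $\|x_{m/2}\|\ge2^{m/2}$ with probability $1-o(1)$, which contradicts (13). The worst-case gap thus exceeds $2^{m/4}=\exp(\Omega((\log M)^{1/3}))$. ∎
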